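# Asynchronous two-stage iterative methods for general H-matrices

Claude

*Autonomous unpublished manuscript*

**Summary.** Totally asynchronous block two-stage methods for nonsingular linear systems are known to converge if a comparison matrix formed from the outer and inner splittings is a nonsingular M-matrix. Here this M-matrix is allowed to be singular, while the matrices inverted in the inner iteration remain H-matrices. In this setting a necessary and sufficient condition for convergence under all admissible delays and all numbers of inner iterations is obtained. It can be tested with polynomially many arithmetic operations. In particular, the methods converge for every block tridiagonal Hermitian positive definite general H-matrix, given the block Jacobi outer splitting and damped H-compatible inner splittings.

*Mathematics Subject Classification (2020):* 65F10

## 1. Introduction and preliminaries

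We are concerned with the parallel solution of a real or complex linear system

$$Ax=b, \tag{1}$$

whose nonsingular $n\times n$ matrix consists of $q\times q$ blocks $A_{i\ell}$, with square diagonal blocks. A block two-stage method is given by an outer splitting $A=M-N$, where $M=\operatorname{diag}(M_i)$, and inner splittings $M_i=F_i-G_i$ with $F_i$ nonsingular. We write

$$F=\operatorname{diag}(F_i),\quad G=\operatorname{diag}(G_i),\quad R=F^{-1}G=\operatorname{diag}(R_i),\quad C=F^{-1}N,\quad x_*=A^{-1}b .$$

In the totally asynchronous method of Frommer and Szyld [11], every inner iteration uses whichever block-components $x^{(\ell)}$ happen to be available.

**Algorithm 1.1.** (Totally Asynchronous Two-stage)
Given $x_0$, for $k=1,2,\dots$ put $x_k^{(i)}=x_{k-1}^{(i)}$ if $i\notin J_k$. If $i\in J_k$, compute

$$
\begin{aligned}
y_0&=x^{(i)}_{r(i,k)},\\
F_iy_j&=G_iy_{j-1}+\sum_{\ell=1}^qN_{i\ell}\,x^{(\ell)}_{r(i,\ell,j,k)}+b^{(i)},\qquad j=1,\dots,s(i,k),\\
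x_k^{(i)}&=y_{s(i,k)} .
\end{aligned}\tag{2}
$$

The sets $J_k\subseteq\{1,\dots,q\}$, the numbers $s(i,k)\ge1$ and the subscripts $r$ form a *schedule*. It is *admissible* if the subscripts read at step $k$ are less than $k$, their minimum tends to infinity with $k$, and every $i$ belongs to infinitely many $J_k$. We call the algorithm *convergent* if $x_k\to x_*$ for every $x_0$ and every admissible schedule.

Algorithm 1.1 contains both the outer asynchronous Algorithm 3.1 and the totally asynchronous Algorithm 4.1 of [11]. It differs from the latter only in that the subscripts may depend on $i$, and $y_0$ has a subscript of its own. In the standard case $M_i=A_{ii}$, our necessary conditions hold for each of those two algorithms as well.

The main results of [11], Theorems 4.3 and 4.4, give convergence in two cases. In the first, $A$ is monotone, the outer splitting is regular and the inner splittings are weak regular. In the second, $A$ is an H-matrix, the outer splitting is an H-splitting and the inner splittings are H-compatible. These results have been carried over to multisplittings [2], [6], to flexible communication [12] and to mildly nonlinear systems [1]; see the survey [13]. The hypotheses in these extensions again provide a nonnegative majorant of the iteration with spectral radius less than one.

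This restriction appears natural. Chazan and Miranker [8] showed that a pointwise asynchronous iteration with matrix $T$ converges for all schedules only if $\rho(|T|)<1$. The results for spectral radius one in [18], [21], which include weakly diagonally dominant systems, assume bounded delays, as do recent rate estimates such as [7]. For general H-matrices [5], whose comparison matrices may be singular, necessary and sufficient conditions are known for classical synchronous iterations; see Zhang, Ye, Zhong and Luo [25]. We know of no such result for asynchronous block methods with unbounded delays.

In a block method, however, the entries of a block-component are read together, and cancellations among them may survive every schedule. We determine exactly when this happens. Section 2 contains an auxiliary formula for the worst-case convergence factor. In Sect. 3 we characterize, for an H-matrix $F$, when this factor is smaller than the classical bound. This yields our main result, Theorem 3.3. It contains Theorems 4.3 and 4.4 of [11], allows the comparison matrix to be a singular M-matrix, and gives a condition that is necessary as well as sufficient. In Sect. 4 we express the condition in terms of $A$ alone for damped H-compatible inner splittings, and treat block tridiagonal matrices. Section 5 extends the criterion to comparison matrices built from spectral norms of submatrices.

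We now fix the notation. Inequalities and absolute values are understood entrywise, $\rho$ is the spectral radius, and $X[\mathcal C]$ is the principal submatrix of $X$ on the index set $\mathcal C$. The letters $i,\ell$ number blocks, and $\mu,\nu$ number single unknowns. Matrices of order one count as irreducible.

An *M-matrix* is a matrix $\sigma I-Y$ with $Y\ge O$ and $\sigma\ge\rho(Y)$. Thus, unlike in [11], it may be singular. The comparison matrix $\langle X\rangle$ has diagonal entries $|x_{\mu\mu}|$ and off-diagonal entries $-|x_{\mu\nu}|$. We call $X$ a *general H-matrix* if $\langle X\rangle$ is an M-matrix, and an *H-matrix* if $\langle X\rangle$ is a nonsingular M-matrix. Every weakly diagonally dominant matrix is a general H-matrix. Following [10], $A=M-N$ is an *H-splitting* if $\langle M\rangle-|N|$ is a nonsingular M-matrix, and $M_i=F_i-G_i$ is *H-compatible* if $\langle M_i\rangle=\langle F_i\rangle-|G_i|$.

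**Lemma 1.2.**
*(a) If $O\le X\le Y$, then $\rho(X)\le\rho(Y)$. If $X\ge O$ and $v>0$, then $Xv<\theta v$ implies $\rho(X)<\theta$, and $Xv=\theta v$ implies $\rho(X)=\theta$.*

*(b) A matrix $X\ge O$ has a nonnegative eigenvector for $\rho(X)$. If $X$ is irreducible, all its nonnegative eigenvectors are positive.*

*(c) Principal submatrices of M-matrices are M-matrices. Adding a positive diagonal matrix to an M-matrix gives a nonsingular M-matrix. If $X$ is a nonsingular M-matrix and $Y\ge X$ has nonpositive off-diagonal entries, then $Y$ is a nonsingular M-matrix.*

*(d) Let $X$ be a nonsingular M-matrix and $Y\ge O$. Then $X^{-1}\ge O$, and $X-Y$ is a nonsingular M-matrix if and only if $\rho(X^{-1}Y)<1$.*

*Proof.* See [3, Chaps. 2 and 6]. □

## 2. The asynchronous convergence factor

Let $E_\ell$ be the coordinate projection onto the $\ell$-th block, and put

$$T_0=R,\qquad T_\ell=CE_\ell,\quad \ell=1,\dots,q .$$

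For a word $w=\lambda_1\cdots\lambda_m$ of length $|w|=m$ in the letters $0,1,\dots,q$, let $T_w=T_{\lambda_1}\cdots T_{\lambda_m}$. The empty word gives the identity. The matrices

$$\Gamma_m=\sum_{|w|=m}|T_w|$$

satisfy $\Gamma_{m+m'}\le\Gamma_m\Gamma_{m'}$. Hence the following limit exists, and

$$\alpha:=\lim_{m\to\infty}\|\Gamma_m\|_\infty^{1/m}=\inf_{m\ge1}\|\Gamma_m\|_\infty^{1/m},\qquad \alpha^m\le\rho(\Gamma_m). \tag{3}$$

Up to the factor $q+1$, the number $\alpha$ is the 1-radius of $T_0,\dots,T_q$ introduced by Jia [15] and Wang [22]. Such radii are hard to compute in general [16].

We measure the progress of a schedule by the *depth* $d(i,k)$ of $x_k^{(i)}$. Let $d(i,0)=0$, and $d(i,k)=d(i,k-1)$ if $i\notin J_k$. If $i\in J_k$, let $d(i,k)$ be one plus the least depth of the block-components read in (2).

For an admissible schedule, $d(i,k)\to\infty$. Indeed, suppose all depths are at least $m$ from some step on. Eventually only such components are read, and once every block has been updated again, all depths remain at least $m+1$.

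**Proposition 2.1.**
*(a) If $\alpha<\theta<1$, there is a constant $c$ such that, for all $x_0$ and all admissible schedules,*

$$\|x_k^{(i)}-x_*^{(i)}\|_\infty\le c\,\theta^{d(i,k)}\|x_0-x_*\|_\infty .$$

*(b) There are an initial vector and an admissible schedule with $s(i,k)\equiv1$ such that, for infinitely many $m$, some $x_k^{(i)}$ of depth at least $m$ satisfies $\|x_k^{(i)}-x_*^{(i)}\|_\infty\ge\alpha^m/(4n)$.*

*In particular, Algorithm 1.1 is convergent if and only if $\alpha<1$.*

*Proof.* Row vectors supported in block $i$ are regarded as functionals on that block. If $\xi$ is such a vector, then $\xi T_0$ is supported in block $i$, and $\xi T_\ell$ in block $\ell$.

(a) By (3), the series $\varphi(\xi)=\sum_w\theta^{-|w|}\|\xi T_w\|_1$ converges. It defines a norm on row vectors, and

$$\sum_{\lambda=0}^q\varphi(\xi T_\lambda)=\theta\big(\varphi(\xi)-\|\xi\|_1\big)\le\theta\varphi(\xi).$$

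Let $\|u\|_{(i)}$ be the maximum of $|\xi u|$ over all $\xi$ supported in block $i$ with $\varphi(\xi)\le1$. Then

$$\Big\|R_iu_0+\sum_{\ell=1}^q C_{i\ell}u_\ell\Big\|_{(i)}\le\theta\max\big\{\|u_0\|_{(i)},\|u_1\|_{(1)},\dots,\|u_q\|_{(q)}\big\}.$$

By induction on $j$, the error of each $y_j$, $j\ge1$, in (2) is at most $\theta$ times the largest error of the components read, measured in these norms. Induction on $k$ and the equivalence of norms give the assertion.

(b) By (3), there is a position $(\mu,\nu)$ with $(\Gamma_m)_{\mu\nu}\ge\alpha^m/n$ for infinitely many $m$. Let $x_0=A^{-1}(b-Fe_\nu)$, where $e_\nu$ is the $\nu$-th unit vector, and update all blocks in step 1. Then

$$x_1=x_0+F^{-1}(b-Ax_0)=x_0+e_\nu .$$

The remaining steps are arranged in consecutive stages. Put $I_i^0=\{0,1\}$. For $m\ge1$, let $I_i^m$ be the set of steps in stage $m$ that update block $i$. Stage $m+1$ contains one step for each $i$ and each choice of $k_0\in I_i^m$ and $k_\ell\in I_\ell^m$, $\ell=1,\dots,q$. This step updates only block $i$, starts from $x^{(i)}_{k_0}$, and reads the components $x^{(\ell)}_{k_\ell}$. All stages are finite, so the schedule is admissible. The components computed in stage $m$ have depth at least $m$.

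The sets $S_i^m=\{x_k^{(i)}:k\in I_i^m\}$ satisfy

$$S_i^{m+1}=R_iS_i^m+\sum_{\ell=1}^qC_{i\ell}S_\ell^m+F_i^{-1}b^{(i)}, \tag{4}$$

with Minkowski sums on the right. For a complex row vector $\xi$ supported in block $i$, let $W_m(\xi)$ be the maximum minus the minimum of $\operatorname{Re}\xi u$ over $u\in S_i^m$. Then $W_0(\xi)=|\operatorname{Re}\xi_\nu|$, and (4) gives $W_{m+1}(\xi)=\sum_\lambda W_m(\xi T_\lambda)$. Therefore

$$W_m(\xi)=\sum_{|w|=m}|\operatorname{Re}(\xi T_w)_\nu| .$$

It follows that $W_m(e_\mu^{\mathrm T})+W_m(\sqrt{-1}\,e_\mu^{\mathrm T})\ge(\Gamma_m)_{\mu\nu}$. If $\mu$ lies in block $i$, two elements of $S_i^m$ are thus at distance at least $(\Gamma_m)_{\mu\nu}/2$. One of them is at distance at least $(\Gamma_m)_{\mu\nu}/4$ from $x_*^{(i)}$. □

If $N_{ii}=O$ for all $i$, we may require $k_i=k_0$ without changing (4). The schedule in (b) is then a schedule of the outer asynchronous algorithm of [11].

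We use Proposition 2.1 only as a tool, and its ingredients are familiar. Part (a) is El Tarazi's argument [9], applied with an adapted norm of the kind used for joint spectral radii, cf. [19]. Part (b) follows the idea in [8] and [4, Chap. 6] of keeping several values of each component available.

## 3. Convergence for general H-matrices

Throughout this section $F$ is an H-matrix. We write $F=D-L$, where $D$ is the diagonal part of $F$, and put

$$K=\langle F\rangle-|G|-|N|,\qquad B=\langle F\rangle^{-1}(|G|+|N|),\qquad \beta=\rho(B).$$

For H-compatible inner splittings, $K=\langle M\rangle-|N|$. By Lemma 1.2 (d), $K$ is a nonsingular M-matrix if and only if $\beta<1$.

We associate with the method a directed multigraph $\mathcal G$ on $\{1,\dots,n\}$. Each nonzero $(\mu,\nu)$ entry of each of the following matrices gives an edge $\mu\to\nu$, whose weight is that entry.

- The edges from $D^{-1}L$ carry no letter and are called *silent*.
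- The edges from $D^{-1}G$ carry the letter $0$.
- The edges from $D^{-1}N$ carry the letter $\ell$, where $\ell$ is the block containing $\nu$.

The *weight* $t(p)$ of a walk $p$ is the product of the weights of its edges, and its *phase* is $t(p)/|t(p)|$. Its *word* is the sequence of letters along it. A walk without edges has phase one. A walk is *complete* if it ends with an edge that is not silent.

The series $F^{-1}=\sum_{j\ge0}(D^{-1}L)^jD^{-1}$ converges absolutely. Hence, for $|w|=m\ge1$,

$$(T_w)_{\mu\nu}=\sum_{p\text{ has word }w}t(p),\qquad (B^m)_{\mu\nu}=\sum_{p\text{ has }m\text{ letters}}|t(p)|, \tag{5}$$

where both sums run over complete walks from $\mu$ to $\nu$. In particular $\Gamma_m\le B^m$, which gives the classical bound $\alpha\le\beta$.

A *class* is a strongly connected component of $\mathcal G$. After a suitable ordering of the classes, the matrices $F$, $G$, $N$, $B$ and $\Gamma_m$ are all block triangular with respect to them. Thus $\beta$ is the largest of the numbers $\rho(B[\mathcal C])$. We call a class $\mathcal C$ *basic* if $\rho(B[\mathcal C])=\beta$.

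**Definition 3.1.** A class is *coherent* if any two walks in it with the same initial vertex, the same final vertex and the same word have the same phase.

For real data, coherence depends only on the partition and on the sign patterns of $F$, $G$ and $N$.

**Theorem 3.2.** *Let $F$ be an H-matrix and $\beta>0$. Then $\alpha=\beta$ if some basic class is coherent, and $\alpha<\beta$ otherwise.*

*Proof.* A walk between two vertices of a class stays in that class. If a basic class $\mathcal C$ is coherent, (5) therefore gives $\Gamma_m[\mathcal C]=B[\mathcal C]^m$. Hence $\|\Gamma_m\|_\infty\ge\beta^m$ for all $m$, and $\alpha=\beta$.

Suppose now that no basic class is coherent, and let $\mathcal C$ be basic. Let $v\ge0$ be an eigenvector of

$$B[\mathcal C]=\langle F\rangle[\mathcal C]^{-1}(|G|+|N|)[\mathcal C]$$

for the eigenvalue $\beta$. Then $v$ is a fixed vector of the irreducible nonnegative matrix

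$$\Big(|D|^{-1}\big(|L|+\beta^{-1}|G|+\beta^{-1}|N|\big)\Big)[\mathcal C],$$

so that $v>0$. Since $\beta>0$, the class contains an edge that is not silent.

Choose two walks in $\mathcal C$ with the same ends and the same word, but with different phases. Given $\mu\in\mathcal C$, precede both by a common walk starting at $\mu$. Continue both by a common walk in $\mathcal C$ that passes repeatedly through a non-silent edge, and stop immediately after the $m$-th letter. For all sufficiently large $m$, and for every $\mu\in\mathcal C$, this gives two complete walks from $\mu$ with the same final vertex, the same word of length $m$, and different phases.

By (5), every row of $\Gamma_m[\mathcal C]$ then has an entry strictly smaller than the corresponding entry of $B[\mathcal C]^m$. Consequently

$$\Gamma_m[\mathcal C]\,v<B[\mathcal C]^mv=\beta^mv ,$$

and $\rho(\Gamma_m[\mathcal C])<\beta^m$. For a class that is not basic we have $\rho(\Gamma_m[\mathcal C])\le\rho(B[\mathcal C])^m<\beta^m$. Block triangularity and (3) now give $\alpha^m\le\rho(\Gamma_m)<\beta^m$ for large $m$. □

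Theorem 3.2 is an asynchronous counterpart of Wielandt's description [24] of the case of equality in $\rho(T)\le\rho(|T|)$. Pairs of distinct walks with the same ends and the same word are known in symbolic dynamics as diamonds, where they characterize the loss of entropy under a factor code [17, Chap. 8]. Our argument adapts that idea to walks with phases.

When $K$ is an M-matrix, we call a class $\mathcal C$ *critical* if $K[\mathcal C]$ is singular. We can now state the main result.

**Theorem 3.3.** *Let $A$ be nonsingular, let $F$ be an H-matrix, and let $K=\langle F\rangle-|G|-|N|$ be an M-matrix, singular or not. Then Algorithm 1.1 converges to $x_*$ for every initial vector and every admissible schedule, with arbitrary numbers of inner iterations $s(i,k)\ge1$, if and only if no critical class is coherent. In that case the error decreases geometrically with the depth.*

*Proof.* For each class $\mathcal C$, the matrix $K[\mathcal C]$ is an irreducible M-matrix. Thus $K[\mathcal C]u=\delta u$ for some $u>0$ and $\delta\ge0$, with $\delta=0$ exactly when $\mathcal C$ is critical. We have

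$$B[\mathcal C]u=u-\delta\,\langle F\rangle[\mathcal C]^{-1}u,\qquad \langle F\rangle[\mathcal C]^{-1}u>0 .$$

Hence $\rho(B[\mathcal C])=1$ for critical classes, and $\rho(B[\mathcal C])<1$ for the others. If there is no critical class, then $\alpha\le\beta<1$. Otherwise $\beta=1$ and the basic classes are the critical ones. By Theorem 3.2, we then have $\alpha<1$ if and only if none of them is coherent. Proposition 2.1 completes the proof. □

Both main theorems of [11] belong to the case without critical classes. Under the hypotheses of Theorem 4.4 there, $K$ is a nonsingular M-matrix, and $F$ is an H-matrix because $\langle F\rangle\ge K$.

For Theorem 4.3 there, multiply (1) by $F^{-1}$. This replaces $(F,G,N)$ by $(I,R,C)$ and leaves the iterates unchanged. The hypotheses imply that $A^{-1}$, $F^{-1}$, $R$ and $C$ are nonnegative. For $e>0$ and $v=A^{-1}e>0$ we get $(R+C)v=v-F^{-1}e<v$, so $I-R-C$ is a nonsingular M-matrix. The same substitution shows that Theorem 3.3 decides convergence for arbitrary splittings with $\rho(|R|+|C|)\le1$.

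**Corollary 3.4.** *Let $F$ be an H-matrix, and let $\mathcal G$ consist of a single class.*

*(a) If this class is coherent, Algorithm 1.1 is convergent if and only if $K$ is a nonsingular M-matrix.*

*(b) If it is not coherent and $K$ is a singular M-matrix, the algorithm is convergent for all data $(F,G,N)$, with $F$ and $G$ block diagonal, in a neighbourhood of the given data. This neighbourhood contains data with $\beta>1$.*

*Proof.* In case (a), $\alpha=\beta$. In case (b), $\|\Gamma_m\|_\infty<1$ for some $m$, and this inequality persists under small perturbations. Multiplying $G$ and $N$ by $1+\varepsilon$ gives $\beta=1+\varepsilon$. □

Although Definition 3.1 involves infinitely many walks, it is easy to check.

**Proposition 3.5.** *If $\mathcal G$ has $\eta$ edges, the coherent classes can be found with $O((n+\eta)^2)$ arithmetic operations and comparisons.*

*Proof.* We use a weighted version of the label product of graphs [17]. For a class $\mathcal C$, form the *pair graph* on $\mathcal C\times\mathcal C$ as follows. Two edges $\mu\to\nu$ and $\mu'\to\nu'$ in $\mathcal C$ with the same letter and with weights $t,t'$ give an edge $(\mu,\mu')\to(\nu,\nu')$ of weight $t\,\overline{t'}$. A silent edge $\mu\to\nu$ of weight $t$ gives, for every $\mu'$, edges $(\mu,\mu')\to(\nu,\mu')$ and $(\mu',\mu)\to(\mu',\nu)$ of weights $t$ and $\bar t$.

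The walks in the pair graph are the interleavings of two walks $p,p'$ with the same word, and they have weight $t(p)\overline{t(p')}$. Fix $o\in\mathcal C$. Since common initial and final pieces can be added to $p$ and $p'$, the class is coherent if and only if every closed walk at $(o,o)$ has positive weight.

In the strongly connected component of $(o,o)$, choose a spanning tree directed away from $(o,o)$. Let $g(z)$ be the weight of the tree path to $z$. The condition is equivalent to

$$g(z)\,t\,\overline{g(z')}>0\quad\text{for every edge } z\to z' \text{ of the component, with weight } t .$$

Sufficiency follows by multiplying along a closed walk. For necessity, append a common return walk to the tree path to $z'$ and to the tree path to $z$ followed by the edge. Together, the pair graphs have at most $n^2$ vertices and $\eta^2+2n\eta$ edges, and the test is linear in their size. □

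The next example shows that the gain in Theorem 3.2 need not vanish as $n$ grows.

**Example 3.6.** On the periodic $h\times h$ grid, $h\ge4$, let $A=I-\kappa U$ with $\kappa>0$. Here $U$ is Hermitian, with entries of modulus one between nearest neighbours and zeros elsewhere. Suppose that the product $\Phi$ of the entries of $U$ around each unit square satisfies $|1+\Phi|\le2c$, where $c<1$. For even $h$, one obtains $c=0$ by taking the entry $1$ on horizontal edges and $(-1)^j$ on the vertical edges of column $j$.

Let each block be a union of periodic antidiagonals of the grid, let $M_i=A_{ii}$, and take point Jacobi inner iterations, $F=I$. Then $\beta=4\kappa$. Sixteen walks of length two start at each vertex. The two that lead to its north-east neighbour pass through the same antidiagonals, and so have the same word. The same is true in the south-west direction. Hence

$$\alpha^2\le\|\Gamma_2\|_\infty\le\kappa^2(12+4c).$$

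For $c=0$ and $\kappa=0.28$, the matrix $A$ is nonsingular because $|(\kappa U)^2|\le\Gamma_2$. We obtain $\alpha<0.97$ independently of $h$, although $\beta=1.12$.

Block diagonal dominance does not cover this example. Let each antidiagonal be one block, numbered cyclically. Then $A_{ii}=I$ and $A_{i,i+1}=-\kappa(V+V')$, where $V,V'$ are unitary and $V^*V'$ is a cyclic shift with entries of modulus one. The eigenvalues of $V^*V'$ are $h$ equally spaced points on the unit circle, so $\|A_{i,i+1}\|_2\ge2\kappa\cos(\pi/2h)$. For the operator norms induced by any norms on the blocks,

$$\|A_{i,i+1}\|+\|A_{i+1,i}\|\ge2\rho(A_{i,i+1}A_{i+1,i})^{1/2}\ge4\kappa\cos(\pi/2h)>1 .$$

Summing over $i$ shows that some block row violates even weak dominance, whichever norms are chosen.

## 4. Damped inner iterations

In this section $A$ is a nonsingular general H-matrix, $M_i=A_{ii}$, and the inner splittings are H-compatible. Thus $K=\langle A\rangle$. We call the inner splittings *damped* if $G$ has no zero diagonal entry. Examples are the relaxed Jacobi and the SOR splittings with $0<\omega<1$. In the damped case $F$ is automatically an H-matrix, by Lemma 1.2 (c) and $\langle F\rangle=\langle A\rangle+|G|+|N|$.

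The diagonal entries of $A$ are nonzero. Indeed, if $a_{\mu\mu}=0$, the relation $K[\mathcal C]u\ge0$ with $u>0$ forces row $\mu$ of $A[\mathcal C]$ to vanish, where $\mathcal C$ is the class of $\mu$. Then $A$ would be singular.

The graph of $A$ has an edge $\mu\to\nu$ whenever $\mu\ne\nu$ and $a_{\mu\nu}\neq0$. We give this edge the phase of $-a_{\mu\nu}/a_{\mu\mu}$. This graph has the same classes as $\mathcal G$. A *stay* of a walk is a maximal portion within one block, and the *itinerary* of the walk lists the blocks of its successive stays.

**Definition 4.1.** A class is *block balanced* if any two walks of the graph of $A$ in that class with the same ends and the same itinerary have the same phase.

**Theorem 4.2.** *Let $A$ be a nonsingular general H-matrix, let $M_i=A_{ii}$, and let the inner splittings be H-compatible and damped. Then Algorithm 1.1 is convergent if and only if no class $\mathcal C$ with $\langle A\rangle[\mathcal C]$ singular is block balanced.*

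*Proof.* For $\mu\ne\nu$ in one block, we have $a_{\mu\nu}=f_{\mu\nu}-g_{\mu\nu}$ and $|a_{\mu\nu}|=|f_{\mu\nu}|+|g_{\mu\nu}|$. So $f_{\mu\nu}$ and $-g_{\mu\nu}$ are nonnegative multiples of $a_{\mu\nu}$. Similarly, $|f_{\mu\mu}|=|a_{\mu\mu}|+|g_{\mu\mu}|$ shows that $f_{\mu\mu}$ and $g_{\mu\mu}$ are positive multiples of $a_{\mu\mu}$.

Thus $\mathcal G$ arises from the graph of $A$ by replacing each edge with one or two edges of the same phase, and adding at each vertex a loop with letter $0$ and phase one. Since $N_{ii}=O$, the nonzero letters of a walk list the blocks it enters.

Deleting loops therefore turns two walks in $\mathcal G$ with the same ends and word into two walks with the same itinerary. Conversely, lift two walks with the same ends and itinerary to $\mathcal G$. By inserting loops we can give corresponding stays the same number of letters $0$, and then the words agree. Neither operation changes phases. So a class is coherent if and only if it is block balanced, and Theorem 3.3 applies. □

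In particular, convergence does not depend on which damped H-compatible splittings are used. For irreducible diagonal blocks the exceptional matrices can be written down.

**Corollary 4.3.** *In addition to the hypotheses of Theorem 4.2, let $A$ and all $A_{ii}$ be irreducible, let $A$ have positive diagonal, and let $\langle A\rangle$ be singular. Then Algorithm 1.1 fails to be convergent if and only if there are a unitary diagonal matrix $Z$ and numbers $\omega_{i\ell}$ of modulus one, with $\omega_{ii}=1$, such that*

$$(ZAZ^{-1})_{i\ell}=\omega_{i\ell}\,\langle A\rangle_{i\ell},\qquad i,\ell=1,\dots,q. \tag{6}$$

*Proof.* If (6) holds with $Z=\operatorname{diag}(z_\mu)$, a walk from $\mu$ to $\nu$ has phase $z_\mu^{-1}z_\nu$ times the product of the $\omega_{i\ell}$ along its itinerary. So the single class is block balanced.

Conversely, assume block balance and fix a vertex $o_i$ in each block $i$. Let $z_\mu$ be the common phase of the walks within that block from $o_i$ to $\mu$. Closed walks within a block have phase one, so the walks within the block from $\mu$ back to $o_i$ have phase $z_\mu^{-1}$. An edge $\mu\to\nu$ of phase $\phi$ from block $i$ to block $\ell$ extends, within these two blocks, to a walk from $o_i$ to $o_\ell$ of phase $z_\mu\phi z_\nu^{-1}$. This number depends only on $i$ and $\ell$, and it equals one if $i=\ell$. This is (6). □

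If all blocks have order one, (6) always holds, in agreement with the theorem of Chazan and Miranker. For Hermitian block tridiagonal matrices, on the other hand, positive definiteness excludes all exceptions. No irreducibility is needed.

**Theorem 4.4.** *Let $A$ be a Hermitian positive definite general H-matrix with $A_{i\ell}=O$ for $|i-\ell|>1$. Let $M_i=A_{ii}$, and let the inner splittings be H-compatible and damped. Then Algorithm 1.1 is convergent.*

*Proof.* Suppose that a critical class $\mathcal C$ is block balanced. We show that every closed walk in $\mathcal C$ has phase one. Let $z_\mu$ then be the phase of any walk in $\mathcal C$ from a fixed vertex to $\mu$. With $Z=\operatorname{diag}(z_\mu)$ we get $ZA[\mathcal C]Z^{-1}=\langle A\rangle[\mathcal C]$. This matrix is singular, which contradicts positive definiteness, and the theorem follows from Theorem 4.2.

A closed walk within one block has the itinerary of a walk without edges, and hence phase one. For any other closed walk, choose a vertex $\mu$ in its lowest block $i_-$ and a vertex $\nu$ in its highest block $i_+$. Cutting at $\mu$ and $\nu$ and reversing one part gives two walks $p,p'$ from $\mu$ to $\nu$. Opposite edges have reciprocal phases, so it suffices to show that $p$ and $p'$ have the same phase.

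Let $f(1),\dots,f(m)$ and $g(1),\dots,g(m')$ be their itineraries. Both go from $i_-$ to $i_+$ by steps $\pm1$ and remain between these values. Put

$$f(0)=g(0)=i_--1,\qquad f(m+1)=g(m'+1)=i_++1 .$$

Consider the undirected graph whose vertices are the pairs $(j,j')$ with $f(j)=g(j')$. Two vertices are adjacent if they differ by exactly one in each coordinate. The only vertices involving an added index are $(0,0)$ and $(m+1,m'+1)$, and these have degree one.

At any other vertex $(j,j')$, let $\sigma$ be the number of the indices $j\pm1$ at which $f$ exceeds $f(j)$, and define $\sigma'$ likewise for $g$. The degree is $\sigma\sigma'+(2-\sigma)(2-\sigma')$, which is even. The two vertices of odd degree must therefore lie in the same component. A simple path between them contains a path from $(1,1)$ to $(m,m')$ that avoids the added indices.

Let two walkers start at $\mu$ and follow this path, one moving back and forth along $p$, the other along $p'$. When $j$ changes by $\pm1$, the first walker goes to the appropriate end of its present stay and crosses into the neighbouring stay of $p$. The second does the same on $p'$. Finally, both proceed within their last stays to $\nu$.

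The two resulting walks have the same ends and the same itinerary, hence the same phase. Backward steps cancel forward steps, so these phases are those of $p$ and $p'$. □

The parity argument is the classical solution of the mountain climbing problem; see Whittaker [23] and Goodman, Pach and Yap [14].

Damping cannot be omitted from Theorem 4.4. Take the $3\times3$ matrix with diagonal entries 2 and off-diagonal entries 1, the blocks $\{1,2\}$ and $\{3\}$, and $F=2I$. Every edge of $\mathcal G$ carries a letter and has phase $-1$, so the single class is critical and coherent. Nor can the block pattern be relaxed, except by renumbering the blocks.

**Proposition 4.5.** *Let $Q$ be a simple undirected graph on $\{1,\dots,q\}$ that is not a disjoint union of paths. Then there is a real symmetric, positive definite, weakly diagonally dominant matrix $A$, with $A_{i\ell}=O$ for all nonadjacent $i\neq\ell$, such that Algorithm 1.1 with $M_i=A_{ii}$ is not convergent for any damped H-compatible inner splittings.*

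*Proof.* For $m\ge3$, let $A_0$ be the matrix of the positive definite form

$$(u_1-u_2)^2+\dots+(u_{m-1}-u_m)^2+(u_m+u_1)^2 .$$

Its graph is a cycle, and $\langle A_0\rangle$ has zero row sums. We distribute its vertices among some of the blocks and let all other blocks be uncoupled identities. By Theorem 4.2, it suffices to make the cycle block balanced.

If $Q$ contains a cycle of length $m$, put one vertex in each block along it. The itinerary then determines the walk.

Otherwise $Q$ has a vertex of degree at least three. Take $m=6$, put the vertices $1,3,5$ in this block, and put $2,4,6$ in three different neighbouring blocks. The ends and the itinerary determine a walk, except for the odd vertex used between two successive visits to the same even vertex. Such a detour has phase one for either choice. □

## 5. Block comparison matrices

H-matrix conditions have block versions in which absolute values are replaced by norms of submatrices; see Robert [20]. For Euclidean norms our criterion extends to this setting.

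Subdivide each block into *cells*, and let $\mu,\nu$ now number the cells. In this section $\|\cdot\|$ is the Euclidean or spectral norm, and $[\![X]\!]$ is the matrix with entries $\|X_{\mu\nu}\|$. Let $D$ be the cell diagonal part of $F$, and $L=D-F$. We assume that

$$D\text{ is nonsingular and }\rho\big([\![D^{-1}L]\!]\big)<1, \tag{7}$$

and redefine

$$B=\big(I-[\![D^{-1}L]\!]\big)^{-1}\big([\![D^{-1}G]\!]+[\![D^{-1}N]\!]\big),\qquad\beta=\rho(B).$$

The graph $\mathcal G$, its words and its basic classes are defined as in Sect. 3, with nonzero submatrices as weights. For a walk $p$, let $u(p)$ be the ordered product of its edge weights, each divided by its norm. Thus $\|u(p)\|\le1$.

A unit row vector $\xi$ on a cell $\mu$ of a class $\mathcal C$ is called *coherent* if, for the walks $p$ in $\mathcal C$ starting at $\mu$, the vector $\xi u(p)$ has norm one and depends only on the word and the final vertex of $p$. A class is *coherent* if it has a coherent vector. For cells of order one this agrees with Definition 3.1.

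**Theorem 5.1.** *Assume (7). Then $\alpha\le\beta$. If $\beta>0$, equality holds if and only if some basic class is coherent. In particular, for $\beta=1$, Algorithm 1.1 is convergent if and only if no basic class is coherent.*

*Proof.* Put $\hat\Gamma_m=\sum_{|w|=m}[\![T_w]\!]$. These matrices satisfy $\hat\Gamma_{m+m'}\le\hat\Gamma_m\hat\Gamma_{m'}$, and by the equivalence of norms their growth rate is $\alpha$. Expansion in walks, as in (5), gives $\hat\Gamma_m\le B^m$. Hence $\alpha^m\le\rho(\hat\Gamma_m)\le\beta^m$.

Let $\beta>0$ and let $\mathcal C$ be basic. As before, $B[\mathcal C]v=\beta v$ for some $v>0$. If there is a coherent vector at $\mu\in\mathcal C$, then row $\mu$ of $\hat\Gamma_m[\mathcal C]$ equals row $\mu$ of $B[\mathcal C]^m$. So $(\hat\Gamma_m[\mathcal C]v)_\mu=\beta^mv_\mu$ for all $m$, and $\alpha=\beta$.

Suppose that $\mathcal C$ is not coherent. For unit row vectors $\xi$ on the cells $\mu\in\mathcal C$, define

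$$g_m(\mu,\xi)=\frac1{\beta^mv_\mu}\sum_{|w|=m}\sum_{\nu\in\mathcal C}\|\xi(T_w)_{\mu\nu}\|\,v_\nu,\qquad\gamma_m=\max_{\mu,\xi}g_m(\mu,\xi)\le1 .$$

The triangle inequality gives $g_{m+m'}\le g_m\gamma_{m'}$. Thus $g_m$ is nonincreasing in $m$, and $\gamma_m$ is submultiplicative.

Fix $(\mu,\xi)$. Either $\|\xi u(p)\|<1$ for some walk $p$, or two walks with the same word and final vertex give different unit vectors. One of these alternatives still holds after we append a common walk in $\mathcal C$ to make the walks complete. Indeed, the vectors whose norm is preserved by a contraction form a subspace, and on this subspace the contraction is injective. Strict convexity of the Euclidean norm now gives $g_m(\mu,\xi)<1$ for some $m$.

The open sets $\{g_m<1\}$ increase with $m$ and cover a compact union of spheres. Hence some $\gamma_m$ is less than one, and so $\gamma_m\to0$. The spectral norm of a matrix is at most the sum of the norms of its rows, so

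$$\hat\Gamma_m[\mathcal C]v\le n\gamma_m\beta^mv .$$

It follows that $\rho(\hat\Gamma_m[\mathcal C])<\beta^m$ for large $m$. If no basic class is coherent, block triangularity gives $\alpha<\beta$, as in Theorem 3.2. The last assertion follows from Proposition 2.1. □

Once the norms of the edge weights are known, this criterion can also be tested with polynomially many arithmetic operations. At each vertex $(\mu,\mu')$ of the pair graph of $\mathcal C$, start with the linear space $V(\mu,\mu')$ of pairs $(\xi,\xi')$ that satisfy two conditions:

- $\xi(I-uu^*)=0$ for every normalized weight $u$ of an edge in $\mathcal C$ leaving $\mu$;
- $\xi=\xi'$ if $\mu=\mu'$.

The edges of the pair graph act linearly on such pairs through the normalized weights. Repeatedly replace each $V(z)$ by its subspace of pairs that every edge $z\to z'$ maps into $V(z')$. The sum of the dimensions is at most $2n^2$, so at most that many rounds produce a change. In the end, $V(\mu,\mu)$ consists of the pairs $(\xi,\xi)$ whose images along all walks of the pair graph satisfy the two conditions. For a unit vector $\xi$, this says exactly that $\xi$ is coherent. Hence $\mathcal C$ is coherent if and only if some $V(\mu,\mu)$ remains nonzero.

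## References

1. Bai, Z.-Z., Migallón, V., Penadés, J., Szyld, D.B. (1999): Block and asynchronous two-stage methods for mildly nonlinear systems. Numer. Math. **82**, 1–20
2. Bai, Z.-Z., Wang, D.-R., Evans, D.J. (1999): On the convergence of asynchronous nested matrix multisplitting methods for linear systems. J. Comput. Math. **17**, 575–588
3. Berman, A., Plemmons, R.J. (1994): Nonnegative Matrices in the Mathematical Sciences. SIAM, Philadelphia
4. Bertsekas, D.P., Tsitsiklis, J.N. (1989): Parallel and Distributed Computation. Prentice Hall, Englewood Cliffs, New Jersey
5. Bru, R., Corral, C., Giménez, I., Mas, J. (2008): Classes of general H-matrices. Linear Algebra Appl. **429**, 2358–2366
6. Bru, R., Migallón, V., Penadés, J., Szyld, D.B. (1995): Parallel, synchronous and asynchronous two-stage multisplitting methods. Electron. Trans. Numer. Anal. **3**, 24–38
7. Carson, E., Ma, Y. (2026): Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: A unified convergence-rate analysis. arXiv:2609.15605
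8. Chazan, D., Miranker, W. (1969): Chaotic relaxation. Linear Algebra Appl. **2**, 199–222
9. El Tarazi, M.N. (1982): Some convergence results for asynchronous algorithms. Numer. Math. **39**, 325–340
10. Frommer, A., Szyld, D.B. (1992): H-splittings and two-stage iterative methods. Numer. Math. **63**, 345–356
11. Frommer, A., Szyld, D.B. (1994): Asynchronous two-stage iterative methods. Numer. Math. **69**, 141–153
12. Frommer, A., Szyld, D.B. (1998): Asynchronous iterations with flexible communication for linear systems. Calculateurs Parallèles **10**, 421–429
13. Frommer, A., Szyld, D.B. (2000): On asynchronous iterations. J. Comput. Appl. Math. **123**, 201–216
14. Goodman, J.E., Pach, J., Yap, C.K. (1989): Mountain climbing, ladder moving, and the ring-width of a polygon. Amer. Math. Monthly **96**, 494–510
15. Jia, R.-Q. (1995): Subdivision schemes in $L_p$ spaces. Adv. Comput. Math. **3**, 309–341
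16. Jungers, R.M., Protasov, V.Yu. (2011): Fast methods for computing the $p$-radius of matrices. SIAM J. Sci. Comput. **33**, 1246–1266
17. Lind, D., Marcus, B. (1995): An Introduction to Symbolic Dynamics and Coding. Cambridge University Press, Cambridge
18. Lubachevsky, B., Mitra, D. (1986): A chaotic asynchronous algorithm for computing the fixed point of a nonnegative matrix of unit spectral radius. J. ACM **33**, 130–150
19. Protasov, V.Yu. (1997): The generalized joint spectral radius. A geometric approach. Izv. Math. **61**, 995–1030
20. Robert, F. (1969): Blocs-H-matrices et convergence des méthodes itératives classiques par blocs. Linear Algebra Appl. **2**, 223–265
21. Tseng, P., Bertsekas, D.P., Tsitsiklis, J.N. (1990): Partially asynchronous, parallel algorithms for network flow and other problems. SIAM J. Control Optim. **28**, 678–710
22. Wang, Y. (1996): Two-scale dilation equations and the mean spectral radius. Random Comput. Dynam. **4**, 49–72
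23. Whittaker, J.V. (1966): A mountain-climbing problem. Canad. J. Math. **18**, 873–882
24. Wielandt, H. (1950): Unzerlegbare, nicht negative Matrizen. Math. Z. **52**, 642–648
25. Zhang, C.-Y., Ye, D., Zhong, C.-L., Luo, S. (2014): Convergence on Gauss-Seidel iterative methods for linear systems with general H-matrices. arXiv:1410.3196
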